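# Cauchy-Merge: Measuring the Training Time Stored in the Checkpoints of a Run

Claude

*Autonomous unpublished manuscript*

## Abstract

Extrapolating saved checkpoints can lower the loss without further gradient steps. We determine how far this can go for stochastic gradient descent (SGD) on quadratic losses whose noise-free loss curve follows a power law, $\ell(t)\sim ct^{-\alpha}$. The best merge with arbitrary signed weights has expected loss $(1+o(1))\,\Gamma(1+\alpha)\,\ell(S)$, where the **effective time** $S$ is explicit. When checkpoints are few, their ages add: $S\sim t_1+\dots+t_K$. When they are dense in a run of $T$ steps, noise sets the limit: $S\sim T\log\rho/(2\pi)$, where $\rho$ is the signal-to-noise ratio of the uniform average. The law holds problem by problem and for every shape of the noise covariance. It is attained by **Cauchy-Merge**, whose weights do not depend on the checkpoint values. On randomly rotated high-dimensional problems, no post-hoc procedure does better, even with exact validation loss on the span of the checkpoints. Rank-one extrapolation, by contrast, gains only a bounded factor even without noise. In the hard regime of power-law linear regression, optimal merging turns the scaling law $T^{-\alpha}$ into $(T\log T)^{-\alpha}$, with an exact constant.

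## 1 Introduction

A pre-training run is expensive, but recombining its checkpoints is almost free. Averaging them is an established way to remove gradient noise (Polyak & Juditsky, 1992; Izmailov et al., 2018; Kaddour, 2022).

Zhou et al. (2026) showed that checkpoints offer more than noise reduction. They observed that successive averages lie close to a line. Their method, Extra-Merge, follows this line past the last average and improves language models without further training. Their analysis assumes a single straight flat direction, the "river", and shows that PCA recovers it.

That analysis does not say how much progress can be extracted. With one flat direction, a line search could finish the optimization. A power-law loss curve instead involves flat directions at every time scale. One direction then no longer suffices, while higher-order extrapolation amplifies noise. This leads to our question:

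<p align="center"><i>How many steps of training are the checkpoints of a run worth, and which merge collects them?</i></p>

We answer it, with sharp constants, in the quadratic model used in the theory of scaling laws.

- **An effective-time law.** The optimal merge has loss asymptotic to $\Gamma(1+\alpha)\ell(S)$. Here $S$ is the sum of the checkpoint ages, each discounted by a leverage score (Theorem 4.3).
- **Closed forms.** Few checkpoints are worth the sum of their ages. Dense checkpoints in the window $[aT,T]$ are worth $\operatorname{AGM}(1-a,1+a)\,T\log\rho/(2\pi)$ steps, where AGM is the arithmetic-geometric mean (Theorem 4.4).
- **An optimal method.** Cauchy-Merge attains the law (Theorem 5.1). Rank-one extrapolation misses it by an unbounded factor (Proposition 4.1). Nonlinear rules and validation search cannot improve it in high dimension (Theorem 4.6).

## 2 Related Works

**Checkpoint Merging.** Tian et al. (2025) relate merging weights to learning-rate decay. Wang et al. (2026) determine how accurately checkpoints can reconstruct a run with damped updates. Shen & Li (2026) characterize the minimax risk of convex averages on noisy quadratics and leave larger output sets for further analysis. We use their noise-replication device in Theorem 4.6. In our model, no convex average has loss below $\ell(T)$.

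**Extrapolation of Iterates.** The closest work on signed weights under noise is Scieur et al. (2017). They give upper bounds through a regularized Chebyshev problem and recover acceleration as the noise vanishes. Bach (2021) studies Richardson extrapolation. Without noise, acceleration from $T^{-\alpha}$ to $T^{-2\alpha}$ by Jacobi polynomials is classical; see Velikanov & Yarotsky (2024). We obtain matching upper and lower bounds in terms of the noise level and the checkpoint times.

Some structure in the loss is necessary. For general smooth convex losses, Luner & Grimmer (2024) prove a gain of order $\sqrt{T/\log T}$ steps in objective value. Liu (2026) shows that post-processing gains only boundedly many steps in worst-case gradient norm. For the power-law quadratic model, see Lin et al. (2024). Meterez et al. (2026) give evidence for quadratic models over local windows of pre-training.

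**Approximation Theory.** The sum of the exponents governs Newman's (1976) inequality for exponential sums. The noise-free case of our law with Lebesgue spectral measure ($\alpha=1$) is a classical Müntz–Legendre identity (Borwein et al., 1994). Bessel asymptotics of endpoint Christoffel functions are known for ordinary polynomials (Danka & Totik, 2015), and our compactness argument is in the spirit of Lubinsky (2008). Stable extrapolation to a finite point is studied by Demanet & Townsend (2016) and Brown & Grabovsky (2024). We also use a Lyapunov-equation technique from systems theory (Glover, 1984) and Zolotarev's rational functions (Beckermann & Townsend, 2017).

## 3 Preliminaries

**Problem Setup.** In the Hessian eigenbasis, the excess loss and the SGD iteration are
$$
L(\theta)=\tfrac12\sum_i\lambda_i(\theta_i-\theta^\star_i)^2,\qquad \theta_{t+1}=\theta_t-\eta\nabla L(\theta_t)+\eta\xi_t,\qquad\theta_0=0,
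$$
with $0<\eta\lambda_i<1$ and $L(0)<\infty$. Let the measure $\nu$ place mass $\frac12\lambda_i(\theta_i^\star)^2$ at $r_i=-\log(1-\eta\lambda_i)$. The noise-free loss curve is
$$\ell(t)=\int e^{-2tr}\,d\nu(r).$$

**Assumption 3.1 (Power law).** For some $A,\alpha,\delta>0$, we have $\nu([0,r])=\frac A\alpha r^\alpha(1+O(r^\delta))$ as $r\to0$. Consequently $\ell(t)\sim A\Gamma(\alpha)(2t)^{-\alpha}$.

**Assumption 3.2 (Noise).** The $\xi_t$ are martingale differences with $\sigma_i^2\le\mathbb E\xi_{t,i}^2\le C_0\sigma_i^2$, where $0<\sum_i\lambda_i\sigma_i^2<\infty$.

The profile $(\sigma_i)$ is arbitrary. Noise may be confined to sharp directions, as in Zhou et al. (2026), or come from sampling data, as in Corollary 4.5.

**Merges.** Checkpoints are saved at times $0=t_0<t_1<\dots<t_K=T$, with smallest gap $\Delta$. A merge is $\theta^w=\sum_{j=0}^Kw_j\theta_{t_j}$, where the deterministic real weights sum to one. Its expected loss splits into bias and noise:
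$$
\mathbb EL(\theta^w)=\int p_w^2\,d\nu+Q(w),\qquad p_w(r)=\sum_jw_je^{-t_jr},\qquad Q(w)=\tfrac12\sum_i\lambda_i\operatorname{Var}(\theta^w_i).
$$
We study the optimum $\mathcal R=\min_w\mathbb EL(\theta^w)$.

The checkpoints form an **$a$-window**, for fixed $a\in[0,1)$, if $T=J\tau$, the times $t_1,\dots,t_K$ are the last $K$ multiples of $\tau$, and $K/J\to1-a$.

**Baseline: Uniform Averaging.** Let $v$ be the noise $Q$ of the uniform average of $\theta_{t_1},\dots,\theta_{t_K}$. The signal-to-noise ratio is
$$\rho=\ell(T)/v .$$

**Conventions.** Limits are taken as $T\to\infty$ with $\nu$ and $C_0$ fixed. The checkpoint times and the $\sigma_i$ may depend on $T$, provided $\rho\le T^{O(1)}$. This condition is automatic for fixed noise, by Lemma A.1. Constants $c,C$ do not depend on $T$. We write $|w|^2=\sum_{j\ge1}w_j^2$.

## 4 Main Findings

### 4.1 Warmup: Rank-One Extrapolation

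A convex merge has $p_w(r)\ge e^{-Tr}$, so its loss is at least $\ell(T)$. The same bound holds for every learning-rate schedule with rates in $[0,\eta]$. Moving further in a forward direction improves on this by at most a constant factor.

**Proposition 4.1.** Suppose $\theta^w$ is a convex merge plus a nonnegative combination of displacements $\theta_t-\theta_s$ with $s<t\le T$. Then $\int p_w^2\,d\nu\ge c_\alpha\ell(T)$ for large $T$. On a noise-free run, the output of Extra-Merge has this form for every averaging window, PCA window and step length.

Proof in Appendix F.

### 4.2 The Effective Time of a Set of Checkpoints

**Definition 4.2.** Let $G=\big(\frac1{t_i+t_j}\big)_{i,j=1}^K$ be the Cauchy matrix of the checkpoint times. Put
$$
S(\varepsilon)=\sum_{j=1}^K t_j\,\big[G(G+\varepsilon I)^{-1}\big]_{jj}.
$$
The **effective time** is $S=S\big(K/(\rho T)\big)$.

Each checkpoint contributes its age times a ridge leverage score in $[0,1]$. The loss and the noise enter only through $\rho$.

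**Theorem 4.3 (Effective-time law).** Suppose that either

- (a) the checkpoints form an $a$-window and $K,\rho\to\infty$; or
- (b) the times are arbitrary and $S/\big(T\log(2T/\Delta)\big)\to\infty$.

Then $S/T\to\infty$ and
$$
\boxed{\;\mathcal R=(1+o(1))\;\Gamma(1+\alpha)\;\ell(S).\;}
$$

For $0<\alpha\le1$ we have $0.88<\Gamma(1+\alpha)\le1$. The best merge then nearly matches a noise-free run of $S$ steps.

**Theorem 4.4 (Closed forms).** Let $\rho\to\infty$.

1. *Few checkpoints.* If $T/\Delta\le\frac19\log\rho$, then $S\sim t_1+\dots+t_K$.
2. *Many checkpoints.* For an $a$-window with $K/\log\rho\to\infty$,
$$
S\sim\operatorname{AGM}(1-a,1+a)\,\frac{T\log\rho}{2\pi}.
$$

Both theorems are proved in Appendix E. The ratio $\rho$ can diverge at a fixed batch size, because averaging may remove noise faster than training removes bias.

**Corollary 4.5 (Scaling law after optimal merging).** Consider linear regression with centered Gaussian features of variances $\lambda_i=i^{-\beta}$ and with $\lambda_i(\theta_i^\star)^2=i^{-1-\alpha\beta}$. Assume $\beta>1$, $0<\alpha<1-1/\beta$, and independent centered label noise of fixed variance $\sigma^2>0$. Run one-pass SGD with batch size one and $\eta\sum_i\lambda_i\le\frac12$. The best merge of all iterates satisfies
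$$
\mathcal R\sim\Gamma(1+\alpha)\left(\frac{2\pi}{(1-\alpha-1/\beta)\log T}\right)^{\alpha}\ell(T).
$$

Proof in Appendix F. Signed merging thus beats every convex average, and every decay from the rate $\eta$, by an unbounded factor. It cannot change the exponent.

### 4.3 Can Nonlinear Rules or Validation Search Do Better?

Extra-Merge chooses its output using PCA and validation loss, so its weights depend on the run. The next theorem covers such procedures.

Take a finite-dimensional problem with $\theta^\star\ne0$ and i.i.d. Gaussian noise. Its *$n$-fold replica* consists of $n$ independent copies, with $\theta^\star$ and the noise divided by $\sqrt n$. The replica has the same $\ell$, $Q$ and $\mathcal R$.

**Theorem 4.6 (All post-hoc procedures).** Rotate the $n$-fold replica by a Haar-random orthogonal matrix. Consider any measurable, possibly randomized procedure that knows the unrotated problem, sees the checkpoints and the exact loss on their span, and outputs any point of parameter space. Its expected loss is at least
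$$\big(1-(K+1)\sqrt{3/n}\big)\,\mathcal R.$$

Proof in Appendix F. For given checkpoint times, truncating a power-law problem to $d$ coordinates changes $\mathcal R$ by a factor tending to one as $d\to\infty$. So the constant in Theorem 4.3 is optimal among all these procedures once $d$ is large and $n\gg K^2$.

## 5 Cauchy-Merge

The method takes the checkpoint times, the ratio $\rho$, and a fixed polynomial $\varphi$.

**Step 1. Solve a Cauchy system.** For an $a$-window, set $\varepsilon=K/(\rho T)$. For arbitrary times, set $\varepsilon=(T/\Delta)^3/(\rho T)$. Compute
$$b=(G+\varepsilon I)^{-1}\mathbf 1 .$$

**Step 2. Reweight and merge.** Set $w_0=0$ and $w_j\propto\varphi\big(t_j/\mathbf 1^\top b\big)\,b_j$, normalized to sum to one. Return $\theta^w$.

The weights do not depend on the checkpoint values. The merge can therefore be accumulated during training in one extra copy of the parameters.

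**Theorem 5.1.** For every $\gamma>0$ there is a polynomial $\varphi$, depending only on $\alpha$ and $\gamma$, with the following property. Under either hypothesis of Theorem 4.3, Cauchy-Merge has expected loss at most $(\Gamma(1+\alpha)+\gamma)\,\ell(S)$ for all large $T$.

Proof in Appendices C and E. The polynomial comes from a least-squares approximation on $[0,1]$.

### 5.1 Theoretical Insight

Both bounds rest on one object.

**Definition 5.2.** A rational function $\Theta$ is a **certificate of mass $s$** if $|\Theta|\le1$ on $\operatorname{Re}z\ge0$ and
$$
\Theta(z)=\exp\Big(-\int\frac{d\mu(u)}{z-u}\Big)\qquad(z\notin[-T,T])
$$
for a positive measure $\mu$ on $[-T,T]$ of total mass $2s$.

For $0<t\le T$, the function $(z-t)/(z+t)$ is a certificate of mass $t$. Masses add under multiplication.

Appendix D shows that a certificate of mass $s$ which is below the noise level at the checkpoints limits every merge to $s$ steps of progress. Placing a zero at each checkpoint costs $\sum_jt_j$. Being as small as $\rho^{-1/2}$ on a whole window has a cost set by harmonic measure, which produces the AGM. Conversely, Step 1 produces a certificate of mass $S(\varepsilon)$ whose residues give a merge of that value.

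**Implications for Hyperparameters.** The following hold to leading order.

- **Noise level.** With dense checkpoints over the whole run, each additional $T$ steps of value costs a factor $e^{2\pi}\approx535$ in $\rho$.
- **Saving frequency.** Once $K\gg\log\rho$, more checkpoints help only by increasing $\rho$.
- **Window.** At equal $\rho$, the second half of a run holds about 93% of the full effective time. The last tenth holds about 69%.

## 6 Conclusion and Future Works

In the power-law quadratic model, a set of checkpoints has a precise value in training steps. Ages add until noise intervenes, and the value then grows logarithmically in the signal-to-noise ratio. One linear solve collects this value.

The results are asymptotic and concern constant-step SGD. Lower-order terms may matter at moderate $\rho$, and we report no language-model experiments. Extending the law to adaptive optimizers and to a slowly changing Hessian remains open.

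## Appendix A: The Noise of a Merge

Write $N=T/\Delta$, so that $N\ge K$. We regard $Q$ as a quadratic form in $(w_1,\dots,w_K)$.

**Lemma A.1.** For arbitrary times,
$$cN^{-1}v|w|^2\le Q(w)\le CN^3v|w|^2.\tag{1}$$
For an $a$-window and any $\Lambda$-Lipschitz function $g$ on $[0,T]$ with $g(0)=0$,
$$Q(w)\le CKv|w|^2,\qquad v\Big(\sum_jw_jg(t_j)\Big)^2\le C\Lambda^2T^2Q(w).\tag{2}$$

*Proof.* Martingale differences are orthogonal. Up to a factor $C_0$, we may therefore assume $\mathbb E\xi_{t,i}^2=\sigma_i^2$. Both $Q$ and $v$ are sums over coordinates, so it suffices to treat one coordinate, dropping the factor $\lambda_i/2$.

The centered checkpoints satisfy $y_j=q_jy_{j-1}+e_j$, with $0<q_j<1$ and uncorrelated $e_j$. Hence $\sum w_jy_j=\sum u_je_j$, where $w_j=u_j-q_{j+1}u_{j+1}$ and $u$ vanishes after the last index. In particular $|w|\le2|u|$.

The variance $V(t)$ of the iterate at time $t$ is increasing and concave, with $V(0)=0$. So $\operatorname{Var}e_j=V(t_j-t_{j-1})\ge V(T)/N$, and
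$$\frac{V(T)}{4N}|w|^2\le Q(w)\le V(T)\Big(\sum_{j\ge1}|w_j|\Big)^2\le KV(T)|w|^2 .$$
Uniform weights give $V(T)/(4NK)\le v\le V(T)$. This proves (1).

For a window, index all positive multiples of $\tau$ up to $T$ by $1,\dots,J$, and pad $w$ with zeros. Now $q_j=q$ is constant, and we normalize $\operatorname{Var}e_j=1$. Put $n=\sum_{s=0}^{J-1}q^s\le\min\{J,(1-q)^{-1}\}$. Young's convolution inequality gives $Q(w)=|u|^2\le n^2|w|^2$.

For uniform weights, $0\le u_j\le n/K$, and $u_{J+1-s}\ge sn/(JK)$ for $1\le s\le K$. Since $J\asymp K$,
$$v\asymp n^2/K.\tag{3}$$
This gives the first part of (2). For the second, put $g_j=g(j\tau)$. Then
$$\sum_j w_jg_j=\sum_j u_j(g_j-qg_{j-1}),\qquad |g_j-qg_{j-1}|\le\Lambda T(J^{-1}+1-q)\le2\Lambda T/n .$$
Apply Cauchy–Schwarz and (3). ∎

## Appendix B: Certificates

### B.1 The ridge certificate

**Lemma B.1.** For $\varepsilon\ge0$, let $b=(G+\varepsilon I)^{-1}\mathbf 1$ and $\Theta_\varepsilon(z)=1-\sum_jb_j/(z+t_j)$. Then:

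1. $\mathbf 1^\top b=2S(\varepsilon)$, $\ \varepsilon|b|^2\le2T$, and $\sum_{j\ge1}\Theta_\varepsilon(t_j)^2\le2\varepsilon T$.
2. For $0<\varepsilon'\le\varepsilon$, we have $0\le S(\varepsilon')-S(\varepsilon)\le T\log(\varepsilon/\varepsilon')$. Deleting checkpoints cannot increase $S(\varepsilon)$.
3. $\Theta_\varepsilon$ is a certificate of mass $S(\varepsilon)$.

*Proof.* The matrix $G$ is the Gram matrix of the functions $e^{-t_jr}$ in $L^2(0,\infty)$, so it is positive definite. Put $D=\operatorname{diag}(t_j)$, $M=G+\varepsilon I$ and $P=GM^{-1}$. Then $0\preceq P\preceq I$ and
$$DG+GD=\mathbf 1\mathbf 1^\top.\tag{4}$$

(1) Multiply (4) by $M^{-1}$ and take traces to get $\mathbf 1^\top b=2\operatorname{tr}(DP)=2S(\varepsilon)$. Multiplying (4) on both sides by $M^{-1}$ gives
$$\varepsilon bb^\top=(I-P)DP+PD(I-P).$$
The right side has norm at most $2T$. Finally, $\Theta_\varepsilon(t_j)=1-(Gb)_j=\varepsilon b_j$.

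(2) We have $S'(\varepsilon)=-|b|^2/2\in[-T/\varepsilon,0]$. Also $2S(\varepsilon)=\max_x(2\,\mathbf 1^\top x-x^\top Mx)$, and deleting checkpoints restricts this maximum.

(3) The determinant lemma gives $\Theta_\varepsilon(z)=\det(z+D-b\mathbf 1^\top)/\det(z+D)$. By (4),
$$D-b\mathbf 1^\top=M^{-1}D(\varepsilon I-G).$$
This matrix is similar to $D(I-2P)$, and hence to $-Y$, where $Y=D^{1/2}(2P-I)D^{1/2}$. Since $-D\preceq Y\preceq D$, the decreasingly ordered eigenvalues of $Y$ satisfy $-t_j\le y_j\le T$. Thus
$$\Theta_\varepsilon(z)=\prod_j\frac{z-y_j}{z+t_j}.$$
This has the required form, with $\mu$ the sum of the Lebesgue measures on the intervals $[-t_j,y_j]$. The total mass of $\mu$ is $\operatorname{tr}(Y+D)=2S(\varepsilon)$.

For imaginary $z$, put $u=(z+D)^{-1}b$, so that $\Theta_\varepsilon(z)=1-\mathbf 1^\top u$. By (4),
$$
|\mathbf 1^\top u|^2+2\varepsilon u^*Du=u^*\big((\bar z+D)M+M(z+D)\big)u=2\operatorname{Re}\mathbf 1^\top u .
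$$
Hence $|\Theta_\varepsilon(z)|^2=1-2\varepsilon u^*Du\le1$. The maximum principle extends this bound to $\operatorname{Re}z\ge0$. ∎

### B.2 The scaling limit

Let $\Theta$ be a certificate of mass $s$, with $\kappa:=T/(2s)\to0$. Put $\tilde\Theta(z)=\Theta(2sz)$ and $z_j=t_j/(2s)$. Then $\log\tilde\Theta$ is an average of $-1/(z-u)$ over $|u|\le\kappa$. Therefore $\tilde\Theta\to e^{-1/z}$ locally uniformly on $\mathbb C\setminus\{0\}$, and
$$
|\tilde\Theta(z)-e^{-1/z}|\le\frac{C\kappa}{|z|^2}\quad(|z|\ge1),\qquad
|\tilde\Theta^{(k)}(iy)|\le \frac{C_k}{|y|^{2k}}\quad(0<|y|\le3).\tag{5}
$$
The second bound follows from $|\tilde\Theta(iy)|\le1$ and $|(\log\tilde\Theta)^{(m)}(iy)|\le m!\,|y|^{-m-1}$. It also holds for $e^{-1/z}$.

**Lemma B.2.** Let $k\ge1$. Let $U$ be a fixed rational function that vanishes to order at least $2k$ at $0$ and has no finite pole except possibly $-1$. Let $V$ be a polynomial of bounded degree with bounded coefficients. Suppose $\Phi=U\tilde\Theta+V$ vanishes at infinity. Then $\Phi$ is the Laplace transform of
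$$g(x)=\frac1{2\pi i}\oint_{|z|=2}\Phi(z)e^{zx}\,dz,$$
and $|g(x)|\le C(1+x)^{-k}$ for $x\ge0$.

*Proof.* The poles of $\Phi$ lie in $[-1,0)$, so partial fractions give the formula. The function $\Phi$ is bounded on $|z|=2$, which bounds $g$ on $[0,1]$.

The Schwarz lemma gives $|\Phi(z)|\le C/|z|$ for $|z|\ge2$. Cauchy's estimates then give $|\Phi^{(k)}(iy)|\le C|y|^{-k-1}$ for $|y|\ge3$. For $|y|\le3$, Leibniz's rule and (5) give $|\Phi^{(k)}(iy)|\le C$. By Fourier inversion, $|x^kg(x)|\le\frac1{2\pi}\int|\Phi^{(k)}(iy)|\,dy\le C$. ∎

Let $\tilde\nu$ be the image of $(2s)^\alpha A^{-1}\nu$ under $r\mapsto2sr$. By Assumption 3.1, $\tilde\nu([0,x])\le Cx^\alpha$ for all $x$, and
$$\tilde\nu([0,x])=\frac{x^\alpha}{\alpha}\big(1+O((x/s)^\delta)\big)\qquad(x\le s).\tag{6}$$
With $f(x)=\sum_jw_je^{-z_jx}$, the bias becomes
$$\int p_w^2\,d\nu=(1+o(1))\frac{\ell(s)}{\Gamma(\alpha)}\int f^2\,d\tilde\nu.\tag{7}$$

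Define
$$\mathcal J_\beta(x)=\sum_{n\ge0}\frac{(-x)^n}{n!\,\Gamma(\beta+n)}=x^{(1-\beta)/2}J_{\beta-1}(2\sqrt x).$$
We use the classical fact that the Hankel transform
$$\mathcal HF(x)=\int_0^\infty F(u)\,\mathcal J_\alpha(ux)\,u^{\alpha-1}du$$
is a self-adjoint unitary involution of $L^2(x^{\alpha-1}dx)$. We write $\|\cdot\|$ for the norm of this space. Termwise integration gives, for $\beta>\alpha$ and $\operatorname{Re}z>0$,
$$
\mathcal J_\beta=\mathcal H\Big[\frac{(1-u)_+^{\beta-\alpha-1}}{\Gamma(\beta-\alpha)}\Big],\qquad
\int_0^\infty e^{-zx}x^{\alpha-1}\mathcal J_\alpha(ux)\,dx=z^{-\alpha}e^{-u/z}.\tag{8}
$$

If $F$ is supported in $[0,1]$, then $\mathcal HF$ is continuous and $\mathcal HF(0)=\Gamma(\alpha)^{-1}\int_0^1Fu^{\alpha-1}du$. Cauchy–Schwarz yields
$$\|\mathcal HF\|^2\ge\Gamma(\alpha)\Gamma(1+\alpha)\,\mathcal HF(0)^2,\tag{9}$$
with equality when $F$ is constant on $[0,1]$.

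## Appendix C: The Upper Bound

**Proposition C.1.** Let $s=S(\varepsilon)$. Suppose $s/T\to\infty$ and $Q(w)\le C\varepsilon T\ell(T)|w|^2$ for all $w$. For each $\gamma>0$ there is a polynomial $\varphi$, depending only on $\alpha$ and $\gamma$, such that the merge $w_j\propto\varphi(z_j)b_j$ eventually has expected loss at most $(\Gamma(1+\alpha)+\gamma)\ell(s)$.

*Proof.* Fix an integer $k>\alpha$ and a polynomial $\varphi(z)=\sum_{m\ge2k}c_mz^m$. Take $\Theta=\Theta_\varepsilon$ and the unnormalized weights $w_j=\varphi(z_j)b_j/(2s)$.

*Bias.* The Laplace transform of $f$ is $\Phi(z)=\sum_jw_j/(z+z_j)$. It has the same principal parts as $-\varphi(-z)\tilde\Theta(z)$. Hence $\Phi=-\varphi(-z)\tilde\Theta+V$, where $V$ is the polynomial part of $\varphi(-z)\tilde\Theta$ at infinity. The coefficients of $V$ are bounded by (5).

Lemma B.2 gives $|f(x)|\le C(1+x)^{-k}$. It also gives, locally uniformly,
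$$
f(x)\to f_\infty(x):=-\frac1{2\pi i}\oint_{|z|=2}\varphi(-z)e^{-1/z+zx}\,dz=\sum_mc_m\mathcal J_{m+2}(x).
$$
By (6) and the bound $\tilde\nu([0,x])\le Cx^\alpha$, we obtain $\int f^2d\tilde\nu\to\|f_\infty\|^2$. Also $\sum_jw_j=f(0)\to f_\infty(0)$.

By (8), $f_\infty=\mathcal HF$ with
$$F(u)=\sum_{m\ge2k}c_m\frac{(1-u)_+^{m+1-\alpha}}{\Gamma(m+2-\alpha)}.$$
These functions are the products of $(1-u)^{2k+1-\alpha}$ with polynomials, so they are dense in $L^2([0,1],u^{\alpha-1}du)$. Choose $F$ close to $1$ in this space. By the equality case of (9), we can ensure $f_\infty(0)\ne0$ and
$$\|f_\infty\|^2/f_\infty(0)^2\le\Gamma(\alpha)\big(\Gamma(1+\alpha)+\gamma/2\big).$$
Equation (7) now bounds the bias of the normalized merge.

*Noise.* Since $|\varphi(z_j)|\le C\kappa^{2k}$ and $\varepsilon|b|^2\le2T$,
$$Q(w)\le C\,T\ell(T)\,\kappa^{4k}\,\frac{\varepsilon|b|^2}{s^2}\le C\kappa^{4k+2}\ell(T)=O(\kappa^{4k+2-\alpha})\,\ell(s)=o(\ell(s)).$$
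Normalizing the weights changes this by a bounded factor. ∎

On a noise-free run we may take $\varepsilon=0$, which gives $s=\sum_jt_j$.

## Appendix D: The Lower Bound

**Proposition D.1.** Let $\Theta$ be a certificate of mass $s$, with $s/T\to\infty$. Let $w$ be a merge with $\sum_j|w_j|\le T^{O(1)}$. Suppose that
$$
\Big|\sum_jw_j\Theta(t_j)\psi(t_j)\Big|\le CT\max|\psi'|\quad\text{for all }\psi\in C^1[0,T]\text{ with }\psi(0)=0.\tag{10}
$$
Then $\int p_w^2\,d\nu\ge(\Gamma(1+\alpha)-o(1))\,\ell(s)$.

*Proof.* By (7), we must show $\liminf\int f^2d\tilde\nu\ge\Gamma(\alpha)\Gamma(1+\alpha)$. We may pass to a subsequence along which these integrals converge to a finite limit $I$. In scaled variables, (10) reads
$$\Big|\sum_jw_j\tilde\Theta(z_j)\chi(z_j)\Big|\le C\kappa\max_{[0,\kappa]}|\chi'|\qquad\text{when }\chi(0)=0.\tag{11}$$

*Step 1: a derivative bound.* Put $X=s^{\delta/(2+2\delta)}$. Fix an integer $n\ge1$ such that $X^n\ge\sum_j|w_j|$ for large $T$, and set
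$$M=\sup_{x\ge0}\frac{|f(x)|}{(1+x)^n}.$$
The ratio equals $1$ at $x=0$ and is less than $1$ for $x>X$. So $M\ge1$, and the supremum is attained at some $x_0\le X$.

Let $k=n+2$ and $\zeta(z)=(z/(1+z))^{2k}$, and define
$$\Phi(z)=z\big(1-\zeta(z)\tilde\Theta(z)\big)-(2k+1).$$
Since $\zeta\tilde\Theta=1-(2k+1)/z+O(z^{-2})$, the function $\Phi$ vanishes at infinity. By Lemma B.2 it is the Laplace transform of some $g$ with $|g(y)|\le C(1+y)^{-n-2}$. Therefore
$$
\int_0^\infty f(x+y)g(y)\,dy=-f'(x)-(2k+1)f(x)-\sum_jw_j\tilde\Theta(z_j)\,z_j\zeta(z_j)e^{-z_jx}.
$$
By (11), the last sum is $O(\kappa)$ uniformly in $x\ge0$. It follows that
$$|f'(x)|\le CM(1+x)^n.\tag{12}$$

*Step 2: compactness.* By (12), there is a fixed $h\in(0,1]$ such that $|f|\ge\frac12M(1+x_0)^n$ on $[x_0,x_0+h]$. Since $X^{1+\delta}s^{-\delta}\to0$, equation (6) gives
$$\tilde\nu([x_0,x_0+h])\ge c(1+x_0)^{\alpha-1}.$$
Hence $\int f^2d\tilde\nu\ge cM^2$, so $M$ is bounded.

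By (12) and Arzelà–Ascoli, a subsequence of the $f$ converges locally uniformly on $[0,\infty)$ to some $f_\infty$. We have $f_\infty(0)=1$, and $\|f_\infty\|^2\le I$ by (6).

*Step 3: $\mathcal Hf_\infty$ is supported in $[0,1]$.* Fix $F_0\in C_c^\infty(1,\infty)$. The kernel $\mathcal J_\alpha$ grows at most polynomially on $[0,\infty)$ and satisfies
$$(u\partial_u^2+\alpha\partial_u)\mathcal J_\alpha(ux)=-x\mathcal J_\alpha(ux).$$
Repeated integration by parts shows that $\mathcal HF_0$ decays faster than every power. By (8), the function $g_\infty=x^{\alpha-1}\mathcal HF_0$ has Laplace transform $e^{-1/z}\chi(z)$, where
$$\chi(z)=z^{-\alpha}\int e^{-(u-1)/z}F_0(u)\,u^{\alpha-1}du .$$
Integration by parts in $u$ shows that $\chi$ and its derivatives vanish faster than every power as $z\to0$ in $\operatorname{Re}z\ge0$. They are bounded on the rest of this half-plane.

Put $\Psi=(\tilde\Theta-e^{-1/z})\chi$. This function is analytic in the right half-plane, continuous on its closure, and $O(|z|^{-2})$. It is therefore the Laplace transform of $g_1(x)=\frac1{2\pi}\int\Psi(iy)e^{ixy}dy$.

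By (5), Cauchy's estimates and dominated convergence, $\int|\Psi^{(m)}(iy)|\,dy\to0$ for every $m\ge0$. Hence $\sup_x(1+x)^{n+2}|g_1(x)|\to0$. By (11),
$$\int_0^\infty f\,(g_\infty+g_1)\,dx=\sum_jw_j\tilde\Theta(z_j)\chi(z_j)\to0 .$$
Since $|f|\le C(1+x)^n$, we may pass to the limit and obtain $\langle f_\infty,\mathcal HF_0\rangle=0$. Thus $\mathcal Hf_\infty$ vanishes on $(1,\infty)$.

Applying (9) with $F=\mathcal Hf_\infty$ gives $I\ge\|f_\infty\|^2\ge\Gamma(\alpha)\Gamma(1+\alpha)$. ∎

## Appendix E: Proofs of Theorems 4.3, 4.4 and 5.1

Whenever Proposition C.1 applies, $\mathcal R\le\ell(T)$ for large $T$. By (1), an optimal merge $w$ then satisfies
$$Q(w)\le\rho v,\qquad|w|^2\le CN\rho,\qquad\sum_j|w_j|\le T^{O(1)}.\tag{13}$$

### E.1 Arbitrary times: Theorem 4.3(b)

Put $\varepsilon_+=N^3/(\rho T)$ and $\varepsilon_-=1/(N\rho T)$, so that $\varepsilon_-\le K/(\rho T)\le\varepsilon_+$. Lemma B.1(2) gives
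$$|S(\varepsilon_\pm)-S|\le4T\log N=o(S).$$
By (1), Proposition C.1 applies with $\varepsilon_+$. This proves the upper bound.

For the lower bound, take $\Theta=\Theta_{\varepsilon_-}$. Lemma B.1(1) gives $\sum_{j\ge1}\Theta(t_j)^2\le2/(N\rho)$. By (13) and Cauchy–Schwarz, the sum in (10) is at most $C\max|\psi|\le CT\max|\psi'|$. Proposition D.1 completes the proof. ∎

### E.2 Few checkpoints: Theorem 4.4(1)

Cauchy's determinant formula gives
$$(G^{-1})_{jj}=2t_j\prod_{i\ne j}\Big(\frac{t_i+t_j}{t_i-t_j}\Big)^2\le2T\Big(\frac{(2N)^{K-1}}{(j-1)!\,(K-j)!}\Big)^2\le2Te^{8N}.$$
Also $1-[G(G+\varepsilon I)^{-1}]_{jj}=\varepsilon[(G+\varepsilon I)^{-1}]_{jj}\le\varepsilon(G^{-1})_{jj}$. Therefore
$$\big(1-2\varepsilon Te^{8N}\big)\sum_jt_j\le S(\varepsilon)\le\sum_jt_j.\tag{14}$$
This uses only the gaps between $t_1,\dots,t_K$. For $\varepsilon=K/(\rho T)$ and $K\le N\le\frac19\log\rho$, the relative error is at most $2K\rho^{-1/9}\to0$. ∎

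### E.3 Many checkpoints: Theorem 4.4(2)

Let
$$\mathbf K(a)=\int_0^1\frac{du}{\sqrt{(1-u^2)(1-a^2u^2)}}.$$
Gauss's formula states that $\operatorname{AGM}(1-a,1+a)=\pi/(2\mathbf K(a))$. Put $m=\frac12\log\rho$ and $S_*=mT/(2\mathbf K(a))$. We prove that $S\sim S_*$ and $\mathcal R\sim\Gamma(1+\alpha)\ell(S_*)$.

*Step 1: the ridge certificate is small on the window.* Take $\Theta=\Theta_\varepsilon$ with $\varepsilon=K/(\rho T)$. Then $\sum_{j\ge1}\Theta(t_j)^2\le2Ke^{-2m}$. Call a checkpoint *good* if $|\Theta(t_j)|\le m^2e^{-m}$. At most $2K/m^4$ checkpoints are not good.

Fix $a'\in(a,1)$ and set
$$h=\max\{m^{-1},(m/K)^{1/2}\}\to0,\qquad n=\big\lceil m/\sqrt{\log(1/h)}\,\big\rceil=o(m).$$
Each $t\in[a'T,T]$ lies in a subinterval of $[a'T,T]$ of length $hT$. Split this subinterval into $2n$ equal pieces. Since $hK/n\to\infty$, each piece eventually contains at least $hK/(4n)>2K/m^4$ checkpoints. Choose a good checkpoint in every other piece.

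The $i$-th and $j$-th chosen nodes are at least $|i-j|hT/(2n)$ apart. On the subinterval, their Lagrange basis polynomials are thus bounded by
$$\frac{(2n)^{n-1}}{(i-1)!\,(n-i)!}\le e^{4n}.$$
Cauchy's estimate gives $|\Theta^{(n)}|/n!\le(a'T)^{-n}$ there. The interpolation remainder formula yields, uniformly on $[a'T,T]$,
$$|\Theta(t)|\le ne^{4n}m^2e^{-m}+(h/a')^n\le e^{-(1-o(1))m}.$$

*Step 2: its mass is at least $(1-o(1))S_*$.* On the right half-plane minus $[a'T,T]$, define
$$\omega(z)=\frac1{\mathbf K(a')}\operatorname{Re}\int_{z/T}^\infty\frac{du}{\sqrt{(u^2-a'^2)(u^2-1)}},$$
using the branch of the root asymptotic to $u^2$. The differential is purely imaginary along the slit and along the imaginary axis. Hence $\omega$ is single-valued, bounded and harmonic. It equals $0$ on the axis, and the substitution $u\mapsto1/u$ shows that it equals $1$ on the slit.

The maximum principle gives $\log|\Theta|\le-(1-o(1))\,m\,\omega$. As $x\to+\infty$ with $T$ fixed,
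$$\log|\Theta(x)|\sim-2S/x,\qquad\omega(x)\sim T/(\mathbf K(a')x).$$
So $S\ge(1-o(1))\,mT/(2\mathbf K(a'))$. Now let $a'\downarrow a$. By (2), Proposition C.1 applies, and we obtain
$$S\ge(1-o(1))S_*,\qquad\mathcal R\le(\Gamma(1+\alpha)+o(1))\,\ell(S).\tag{15}$$

*Step 3: a matching certificate.* We use Zolotarev's theorem in the following form (Beckermann & Townsend, 2017, Section 3). For $0<a''<1$, put $k'=\sqrt{1-a''^2}$, $\mathbf K=\mathbf K(a'')$ and $\mathbf K'=\mathbf K(k')$. The points
$$s_i=T\operatorname{dn}\Big(\frac{(2i-1)\mathbf K'}{2n},k'\Big),\qquad 1\le i\le n,$$
lie in $[a''T,T]$, and $B(z)=\prod_i\frac{z-s_i}{z+s_i}$ satisfies
$$\max_{[a''T,T]}|B|\le2e^{-\pi n\mathbf K/\mathbf K'}.$$
Since $\int_0^{\mathbf K'}\operatorname{dn}(u,k')\,du=\pi/2$, the mass of $B$ is $\sum_is_i\sim\pi nT/(2\mathbf K')$.

Fix $\gamma\in(0,1)$ and now take $n=\lceil(1+\gamma)m\mathbf K'/(\pi\mathbf K)\rceil$. Then $|B|\le2e^{-(1+\gamma)m}$ on $[a''T,T]$, and $B$ has mass $(1+\gamma+o(1))\,mT/(2\mathbf K(a''))$.

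- If $a>0$, choose $a''$ slightly below $a$.
- If $a=0$, choose $a''$ small. For each $u=2^{-i}a''T\ge\frac12$ with $i\ge0$, multiply $B$ by $\big(\frac{z-u}{z+u}\big)^{\lceil2m\rceil}$. This factor is at most $3^{-2m}$ in modulus on $[u/2,u]$. The bound on $B$ therefore extends to $[\frac12,T]$, at an extra mass of at most $2a''T\lceil2m\rceil$.

In both cases the limiting ratio of the mass to $S_*$ can be made arbitrarily close to $1$. Moreover, there is $c\in(0,\frac12]$ such that $|B|\le2e^{-(1+\gamma)m}$ on $[(1-c)t,t]$ for every $t\in[t_1,T]$.

Cauchy's estimates give $|B^{(q)}|\le C_qt^{-q}$ on that interval. The Landau–Kolmogorov inequality on a fixed interval states that
$$\|g'\|_\infty\le C_q\|g\|_\infty^{1-1/q}\big(\|g\|_\infty+\|g^{(q)}\|_\infty\big)^{1/q}.$$
Apply it to $g(x)=B(tx)$ on $[1-c,1]$, with $q$ so large that $(1+\gamma)(1-1/q)>1$. For large $T$ we get
$$|B(t)|+t|B'(t)|\le e^{-m}\qquad(t_1\le t\le T).$$

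*Step 4: conclusion.* Let $\psi$ be as in (10), so that $|\psi(t)|\le t\max|\psi'|$. Extend $B\psi$ from $[t_1,T]$ linearly to the value $0$ at $0$. The extension is Lipschitz with constant $e^{-m}\max|\psi'|$.

By (2) and (13), condition (10) holds for $B$ and an optimal $w$. Apply Proposition D.1, then let $\gamma\to0$ and $a''\to a$. This gives
$$\mathcal R\ge(\Gamma(1+\alpha)-o(1))\,\ell(S_*).$$
Together with (15), this proves $S\sim S_*$ and $\mathcal R\sim\Gamma(1+\alpha)\ell(S)$. ∎

### E.4 All windows: Theorem 4.3(a) and Theorem 5.1

By passing to subsequences, we may assume that $K/\log\rho$ either diverges or is bounded. The first case was settled in E.3.

In the second case, keep every $q$-th checkpoint counting back from $T$, with $q$ fixed so large that $J/q\le\frac19\log\rho$. Apply (14) to this subset with the original ridge $\varepsilon=K/(\rho T)$. Lemma B.1(2) then gives $S\ge cKT$. Since $\log(2T/\Delta)=\log(2J)=o(K)$, hypothesis (b) holds and E.1 applies.

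Theorem 5.1 follows from Proposition C.1, because $\mathbf 1^\top b=2S(\varepsilon)$. Its noise hypothesis is supplied by (2) for windows and by (1) for arbitrary times. In the latter case $S(\varepsilon_+)\sim S$, by E.1. ∎

## Appendix F: Remaining Proofs

**Proof of Proposition 4.1.** Since $e^{-sr}-e^{-tr}=r\int_s^te^{-ur}du$, we can write
$$p_w(r)=p_0(r)-r\int_0^Te^{-ur}d\mu(u),$$
where $e^{-Tr}\le p_0(r)\le1$ and $\mu$ is a positive measure of some mass $M$.

- If $M\le12T$, then $p_w\ge\frac12$ on $[0,1/(48T)]$.
- If $M>12T$, then $p_w\le1-6/e<-1$ on $[1/(2T),1/T]$.

For large $T$, each of these intervals has $\nu$-measure at least a constant, depending only on $\alpha$, times $\ell(T)$. This proves the bound.

Now let $d_1,\dots,d_{k-1}$ be the increments of the $k$ sliding averages to which Extra-Merge applies PCA. Each is a positive multiple of a forward displacement. The scatter matrix of the averages is
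$$\sum_{i,j}W_{ij}d_id_j^\top,\qquad W_{ij}=\min(i,j)-ij/k>0 .$$
Without noise, every coordinate moves monotonically. So the Gram matrix $Z=(\langle d_i,d_j\rangle)$ has positive entries.

The scatter matrix has the same nonzero eigenvalues as $WZ$. By Perron–Frobenius, its top eigenvalue is simple, with eigenvector $\sum_iy_id_i$ where all $y_i>0$. This vector has positive inner product with $d_{k-1}$, so it has the orientation that Extra-Merge selects. ∎

**Proof of Corollary 4.5.** Summing $i^{-1-\alpha\beta}$ over a tail gives Assumption 3.1 with $\delta=1/\beta$.

Put $m_{t,i}=\mathbb E(\theta_{t,i}-\theta_i^\star)^2$ and $F_t=\sum_i\lambda_im_{t,i}$. Gaussian fourth moments give
$$\mathbb E\xi_{t,i}^2=\lambda_i(F_t+\sigma^2)+\lambda_i^2m_{t,i}.$$
Since $\eta\lambda_i\le\frac12$,
$$m_{t+1,i}\le(1-\eta\lambda_i)m_{t,i}+\eta^2\lambda_i(F_t+\sigma^2).$$
Iterating and summing gives $F_t\le F_0+\frac12(\max_{s<t}F_s+\sigma^2)$. Hence $F_t\le2F_0+\sigma^2$ for all $t$, and Assumption 3.2 holds with $\sigma_i^2=\sigma^2\lambda_i$.

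Applying (3) to each coordinate with $\tau=1$ gives
$$v\asymp T^{-1}\sum_i\lambda_i^2\min\{T,\lambda_i^{-1}\}^2\asymp T^{1/\beta-1}.$$
So $\rho\asymp T^{1-\alpha-1/\beta}$. Apply Theorems 4.3(a) and 4.4(2) with $a=0$ and $K=T$. ∎

**Proof of Theorem 4.6.** Condition on the unrotated trajectory and on the procedure's internal randomness. Let $V$ be the span of the unrotated checkpoints, and let $O$ be the reflection that fixes $V$ and negates $V^\perp$.

The rotations $U$ and $UO$ have the same law and produce the same observations. They therefore produce the same output $\hat\theta$. The two resulting losses are $L(U^{-1}\hat\theta)$ and $L(OU^{-1}\hat\theta)$. The midpoint of these two arguments lies in $V$. By convexity, the expected loss is at least $\mathbb E\min_VL$.

Since $\theta_0=0$, the space $V$ is the affine hull of $\theta_{t_0},\dots,\theta_{t_K}$. On it, $L(\theta^w)=w^\top\hat Mw$. Here $\hat M$ is an average of $n$ i.i.d. Gram matrices of the errors $\theta_{t_j}-\theta^\star$ of the original problem, in the inner product defined by the loss. The mean $M=\mathbb E\hat M$ is positive definite by (1) and $L(0)>0$.

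Put $W=M^{-1/2}\hat MM^{-1/2}$, so that $\mathbb EW=I$. Each entry of $W$ averages $n$ i.i.d. variables $\langle X,Y\rangle$, where $X$ and $Y$ are Gaussian vectors with $\mathbb E|X|^2=\mathbb E|Y|^2=1$. Thus
$$\mathbb E\langle X,Y\rangle^2\le\big(\mathbb E|X|^4\,\mathbb E|Y|^4\big)^{1/2}\le3 .$$
Bounding the operator norm by the Frobenius norm gives $\mathbb E\|W-I\|_{\mathrm{op}}\le(K+1)\sqrt{3/n}$.

Finally, $\min_VL\ge(1-\|W-I\|_{\mathrm{op}})\,\mathcal R$. Taking expectations proves the theorem. ∎
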